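\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\G}{\mathcal G}
\newcommand{\const}{\mathscr C}
\newcommand{\Sy}{\mathbb S^n}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\mathcal E}
\newcommand{\Sh}{\widehat\Sigma}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\Iss}{Iss}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{A corrected form of Roverato's conjecture on\\ $\G$-Wishart normalising constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roverato conjectured that a $\G$-Wishart normalising constant depends on its scale matrix only through two determinants, evaluated at the maximum-determinant completion. Wong, Moffa and Kuipers showed that this is only the first term of a saddle-point expansion. We choose instead the completion that minimises Roverato's expression. For every graph with $d$ vertices and edges in total, every scale matrix and every shape $\delta>2$, the resulting approximation of the log constant has error at most $5d\log(1+2\sqrt d/(\delta-2))$, and complete graphs attain this order. The error per parameter therefore vanishes when $d=o(\delta^2)$. When $d=o(\delta)$, one explicit correction reduces the total error to $O(d^2/\delta^2)$. If the degrees and the condition number of the maximum-determinant completion are bounded, the corrected error is $O(d/\delta^2)$ throughout $d=o(\delta^2)$. By contrast, any fixed number of terms of the saddle-point expansion can leave an error of order $d$ when $d$ is proportional to $\delta$.
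\end{abstract}

\section{Introduction}

Bayesian comparison of Gaussian graphical models under the conjugate prior rests on the \emph{$\G$-Wishart normalising constant} \cite{Roverato}
\[
\const_\G(\delta,D)=\int_{\Sy(\G)\cap\Sy_{++}}\det(K)^{\beta}e^{-\tr(KD)/2}\dd K,
\qquad \beta=\frac{\delta-2}{2}.
\]
Here $\Sy_{++}$ is the positive definite cone in the space $\Sy$ of symmetric matrices, $D\in\Sy_{++}$, and $\G$ is a graph with $n$ vertices and $m$ edges. The subspace $\Sy(\G)$ consists of the matrices supported on the diagonal and the edges, and $\mathrm dK$ is Lebesgue measure on their $d=n+m$ free entries. Observing $N$ data points adds $N$ to $\delta$ and the scatter matrix to $D$. A marginal likelihood thus requires the constant for a shape of about $N$ and a scale matrix over which we have no control.

A product formula is available for chordal graphs \cite{DL}. For other graphs there are series and integral representations \cite{ULR,Fourier}, and in practice one uses Monte Carlo integration \cite{AM,Fourier} or the Laplace approximation \cite{LD}.

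Call $\Sigma\in\Sy_{++}$ a \emph{completion} of $D$ if it agrees with $D$ on the diagonal and the edges. The completion $D^\G$ of largest determinant is the only one whose inverse lies in $\Sy(\G)$ \cite{Grone}. The \emph{Isserlis matrix} $\Iss_\G(\Sigma)$ has entries $\Sigma_{\mu\mu'}\Sigma_{\nu\nu'}+\Sigma_{\mu\nu'}\Sigma_{\mu'\nu}$, where $(\mu,\nu)$ and $(\mu',\nu')$ run over the $d$ free positions. Put
\[
R(\Sigma)=2^{n/2}\det(\Iss_\G(\Sigma))^{-1/2}\det(\Sigma)^{-\beta}.
\]
Roverato \cite{Roverato} conjectured that the identity
\begin{equation}\label{eq:conj}
\const_\G(\delta,D)=R(D^\G)\,\const_\G(\delta,I_n),
\end{equation}
which holds for chordal graphs, holds for all graphs. Wong, Moffa and Kuipers \cite{WMK} disproved this. They identified Equation~\eqref{eq:conj} as the leading term of a formal expansion in inverse powers of $\gamma=(n+\delta-1)/2$, and computed the next term. They also asked for accurate approximations of low cost, and for a correction written in terms of the edges present in $\G$.

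The accuracy of such expansions deteriorates with the dimension. Liu and Martin \cite{LM} justify the Laplace approximation of a $\G$-Wishart posterior constant for $d=o(N^{1/3})$. The strongest general result we know is that of Katsevich and Katsevich \cite{KK}. For Laplace integrals with large parameter $\delta$, under bounds on derivatives and growth, the error in the logarithm after $k$ corrections is $O(d^{k+2}/\delta^{k+1})$, provided this is small and $d\ge\log\delta$. These rates cannot be improved in general. They are $d^2/\delta$ for the leading term and $d^3/\delta^2$ after one correction, and at every order they require fewer parameters than observations.

We show that Roverato's expression is accurate well beyond this range once it is evaluated at a different completion. Let $\Sh$ be a \emph{completion of $D$ that minimises $R$}. For $\beta>\sqrt d$ it is the unique solution of a convex problem, and for chordal graphs it then equals $D^\G$, so that exactness is retained. Write
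\[
\alpha=(2\beta/e)^{n\beta}(8\pi\beta)^{d/2}2^{-m/2}.
\]

\begin{theorem}\label{thm:main}
For every graph $\G$, every $D\in\Sy_{++}$ and every $\delta>2$,
\begin{equation}\label{eq:main}
\left|\log\frac{\const_\G(\delta,D)}{\alpha R(\Sh)}\right|\le 5d\log\Big(1+\frac{\sqrt d}{\beta}\Big).
\end{equation}
For complete graphs with $n\ge2$, the two sides agree up to an absolute factor for every $\delta>2$. Moreover, for every $\G$ and $D$, if $\beta\ge16\sqrt d$ then
\begin{equation}\label{eq:ratio}
\left|\log\frac{\const_\G(\delta,D)}{R(\Sh)\,\const_\G(\delta,I_n)}\right|\le\frac{3d^{3/2}}{\beta}.
\end{equation}
\end{theorem}

Nothing is assumed about degrees or about the conditioning of $D$, and $n$ may far exceed $\delta$. The total error vanishes for $d=o(\delta^{2/3})$, and the error per parameter vanishes for $d=o(\delta^2)$.

To state the next term, let $A_1,\dots,A_d$ be a basis of $L_\Sigma=\Sigma^{1/2}\Sy(\G)\Sigma^{1/2}$ that is orthonormal for the trace inner product. The quantity
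\[
J(\Sigma)=\frac\tau3-\frac\chi4,\qquad
\tau=\sum_{i,j,k}\big(\tr(A_iA_jA_k)\big)^2,\qquad
\chi=\sum_{i,j}\tr(A_iA_jA_iA_j),
\]
does not depend on the basis, and its sums run only over the vertices and the edges present. It generalises the triangle count: if $\G$ has $t$ triangles, the coordinate basis gives $J(I_n)=n/12+3m/8+t/4$.

\begin{theorem}\label{thm:next}
Let $\G$ be any graph, with maximum degree $\Delta$, and let $D\in\Sy_{++}$ and $\delta>2$. Let $\kappa$ be the smallest condition number of $D^\G$ under diagonal rescaling of the variables, and put
\[
\Lambda=\min\{d,\ \kappa^4(\Delta+1)^2\}.
\]
There are absolute constants $c_0,C_0>0$ such that, if $d\Lambda\le c_0\beta^2$, then
\[
\left|\log\frac{\const_\G(\delta,D)}{\alpha R(\Sh)}-\frac{J(\Sh)}{\beta}\right|\le C_0\frac{d\Lambda}{\beta^2}.
\]
\end{theorem}

A single correction therefore gives vanishing relative error for all graphs and all data when $d=o(\delta)$. For bounded $\Delta$ and $\kappa$ it does so with $n=o(\delta^2)$ variables. Adding further terms to Equation~\eqref{eq:conj} cannot replace the minimisation.

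\begin{proposition}\label{prop:counter}
Fix an integer $k\ge0$ and a real number $M\ge1$. There is $c>0$ such that, for all large $r$, the complete bipartite graph $\G=K_{2,r+1}$, which has $d=3r+5$, admits a scale matrix $D$ with the following property. For all real $x_{-1},\dots,x_k$,
\[
\max_{Mr\le\gamma\le2Mr}\Bigg|\log\frac{\const_\G(\delta,D)}{\const_\G(\delta,I_n)}-\sum_{j=-1}^{k}x_j\gamma^{-j}\Bigg|\ge cd .
\]
\end{proposition}

Equation~\eqref{eq:conj} is of this form with $k=0$, and the approximation of \cite{WMK} with $k=1$. On the same example, the error in Theorem~\ref{thm:next} is $O(M^{-2})$ for large $M$.

Several ingredients have precedents. The function $\log R$ resembles Vaidya's volumetric barrier \cite{Vaidya}, and formally it is the two-particle-irreducible effective action of large-$N$ field theory at next-to-leading order \cite{Berges}. Its stationarity condition is a matrix Dyson equation, and the cancellations behind Theorem~\ref{thm:next} are akin to those of intrinsic freeness \cite{BBvH}. Polynomial changes of variables in high-dimensional Laplace integrals are used in \cite{KK}.

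\section{An exact form of the conjecture}\label{sec:exact}

We first fix notation. On matrices, $\langle X,Y\rangle=\tr(X^{\mathsf T}Y)$, and $|X|$, $\|X\|$, $\|X\|_4$ are the Frobenius, operator and Schatten-4 norms. We abbreviate $I_n$ to $I$. Given $\Sigma$, let $P$ be the orthogonal projection of $\mathbb R^{n\times n}$ onto $L=L_\Sigma$, and let
\[
\Phi(H)=\sum_iA_iHA_i,\qquad S=\Phi(I),\qquad T_H=\big(\tr(HA_iA_j)\big)_{i,j=1}^d .
\]
Then $\tr S=d$. The map $\Phi$ has the symmetric matrix $\sum_iA_i\otimes A_i$, whose summands are orthonormal. Hence
\begin{equation}\label{eq:Phi}
\|\Phi\|\le|\Phi|=\sqrt d .
\end{equation}
This is the source of the square root in Theorem~\ref{thm:main}.

The completions form a bounded convex set, and $R\to\infty$ at its singular boundary, so $\Sh$ exists for every $\beta>0$. In the free entries of $X\in\Sy(\G)$, the quadratic form $\tr(X\Sigma X\Sigma)$ has determinant $2^{m-n}\det\Iss_\G(\Sigma)$. For small symmetric $H$ it follows that
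\begin{equation}\label{eq:local}
\log\frac{R(\Sigma^{1/2}(I+H)\Sigma^{1/2})}{R(\Sigma)}
=-\beta\log\det(I+H)-\frac12\log\det\Big(I_d+2T_H+\big(\tr(HA_iHA_j)\big)_{i,j}\Big).
\end{equation}
The first and second derivatives at zero in the direction $H$ are
\begin{equation}\label{eq:derivs}
-\langle\beta I+S,H\rangle
\qquad\text{and}\qquad
\beta|H|^2+2|T_H|^2-\langle H,\Phi H\rangle\ge(\beta-\sqrt d)|H|^2 .
\end{equation}
Moving among completions means taking $H\perp L$. For $\beta>\sqrt d$, therefore, $\log R$ is strictly convex and $\Sh$ is the unique completion at which
\begin{equation}\label{eq:stat}
I+S/\beta\in L .
\end{equation}
The completion $D^\G$ is instead characterised by $I\in L$. Evaluating $\log R$ and its gradient needs one inversion of the $d$ by $d$ Isserlis matrix.

For chordal $\G$, the matrix $(D^\G)^{-1}$ is the sum of the zero-padded inverses of the clique blocks of $D$, minus those of the separator blocks \cite{Lauritzen}. Differentiating in $D$ shows that, at $\Sigma=D^\G$, the projection $P$ is the same signed sum of the projections belonging to the cliques and separators. Now $S$ is linear in $P$, and each clique or separator contributes a matrix in its own subspace of $L$. So $S\in L$, and $\Sh=D^\G$ for $\beta>\sqrt d$, as claimed in the introduction.

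We now express the normalising constant exactly as a minimum over completions. For $K_0,\Sigma\in\Sy$, consider the section of the full Wishart kernel through $K_0$,
\[
\const(K_0,\Sigma)=\int_{(K_0+\Sy(\G))\cap\Sy_{++}}\det(K)^\beta e^{-\tr(K\Sigma)/2}\dd K .
\]
Let $\psi(K)=\log\det K-\tr K+n$ on $\Sy_{++}$, with $\psi=-\infty$ elsewhere. It is concave, with maximum $\psi(I)=0$. Replacing $K$ by $2\beta\Sigma^{-1/2}K\Sigma^{-1/2}$ gives, for $\Sigma\in\Sy_{++}$,
\begin{equation}\label{eq:change}
\const(2\beta\Sigma^{-1/2}K_0\Sigma^{-1/2},\Sigma)=\alpha R(\Sigma)\Big(\frac{\beta}{2\pi}\Big)^{d/2}\int_{K_0+L}e^{\beta\psi},
\end{equation}
where the last integral is with respect to Euclidean volume. Define
\[
g_\Sigma(\beta)=\log\sup_{K_0\in\Sy}\Big(\frac{\beta}{2\pi}\Big)^{d/2}\int_{K_0+L_\Sigma}e^{\beta\psi}.
\]

\begin{lemma}\label{lem:exact}
For $\beta>0$, we have $\const_\G(\delta,D)=\alpha\min_\Sigma R(\Sigma)e^{g_\Sigma(\beta)}$, where $\Sigma$ runs over the completions of $D$. For $D=I$ the minimum is attained at $\Sigma=I$.
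\end{lemma}

\begin{proof}
Every completion satisfies
\[
\const_\G(\delta,D)=\const(0,\Sigma)\le\sup_{K_0}\const(K_0,\Sigma)=\alpha R(\Sigma)e^{g_\Sigma(\beta)}.
\]
By Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Prekopa}, the function $\log\const(\cdot,D)$ is concave on $\Sy(\G)^\perp$. It is finite near zero, so it has a supergradient $Z$ there. With $\Sigma^*=D+2Z$,
\[
\const(K_0,\Sigma^*)=e^{-\langle K_0,Z\rangle}\const(K_0,D)\le\const(0,D)\qquad(K_0\in\Sy(\G)^\perp).
\]
If $v^{\mathsf T}\Sigma^*v\le0$ for some $v\neq0$, translating $K$ by $tvv^{\mathsf T}$ would give $\const(tvv^{\mathsf T},\Sigma^*)\to\infty$ as $t\to\infty$. Hence $\Sigma^*$ is a completion, and it attains the minimum. For $D=I$, the concave function is invariant under conjugation by diagonal sign matrices. Averaging over these shows that we may take $Z=0$.
\end{proof}

Roverato's expression is thus the Gaussian approximation to the \emph{largest} section parallel to $\Sy(\G)$. The error of this approximation is $g_\Sigma$.

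\section{The error of the corrected conjecture}\label{sec:main}

In this section we bound $g=g_\Sigma$ uniformly in $\Sigma$. The function $g$ satisfies a differential equation driven by the entropy of the largest section, and we estimate that entropy through the random Hessian of $\psi$.

Let $\beta<\beta'$ and $t=\beta/\beta'$. We have $\beta'\psi\le\beta\psi$, while concavity gives $\beta'\psi(I+t(K-I))\ge\beta\psi(K)$. The largest section at $\beta'$ therefore lies between $t^d$ and $1$ times the largest section at $\beta$. Hence
\begin{equation}\label{eq:slow}
|g(\beta')-g(\beta)|\le\frac d2\log\frac{\beta'}{\beta}.
\end{equation}

Put $\varepsilon=\sqrt d/\beta$, and assume for now that $\varepsilon\le1/16$. Since $\beta\ge16$, the function $e^{\beta\psi}$ is twice continuously differentiable on $\Sy$, and it and its derivatives decay exponentially. So the supremum defining $g$ is attained. Let $K$ be random, with density proportional to $e^{\beta\psi}$ on a maximising section. Let $h$ be its differential entropy, and let $W=K^{-1}$, which has finite fourth moments. Differentiating in $K_0$ gives
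\begin{equation}\label{eq:mean}
\E W=I .
\end{equation}
The logarithm of the largest section is a supremum of convex functions of $\beta$. It is therefore locally Lipschitz, and its derivative is $\E\psi(K)$ wherever it exists. That logarithm also equals $h+\beta\E\psi(K)$. So, for almost every $\beta$,
\begin{equation}\label{eq:ode}
\beta g'(\beta)-g(\beta)=\frac d2\log\frac{2\pi e}{\beta}-h .
\end{equation}

We use three classical inequalities. If $e^{-V}$ is a probability density on an open convex set and $\nabla^2V$ is positive definite, the Brascamp--Lieb inequality \cite{BL,BobLed} states that
\[
\Var f\le\E\langle\nabla f,(\nabla^2V)^{-1}\nabla f\rangle .
\]
A density on $\mathbb R^d$ with covariance $\mathcal C$ and Fisher information matrix $\mathcal I$ satisfies Stam's inequality and the Gaussian maximum-entropy bound \cite{DCT}:
\[
-\tfrac12\log\det\mathcal I\le h-\tfrac d2\log(2\pi e)\le\tfrac12\log\det\mathcal C .
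\]
In our case $\nabla^2V=\beta M$, where $M_{ij}=\tr(WA_iWA_j)$. Integration by parts gives $\mathcal I=\beta\E M$, and the Brascamp--Lieb inequality gives $\mathcal C\preceq\beta^{-1}\E(M^{-1})$. Equation~\eqref{eq:ode} becomes
\begin{equation}\label{eq:sandwich}
-\log\det\E(M^{-1})\le2(\beta g'-g)\le\log\det\E M .
\end{equation}

When $\G$ has vertices of degree larger than $\beta$, neither $W$ nor $M$ need be close to its mean in operator norm. The following estimate suffices instead, because it holds in every coordinate system.

\begin{lemma}\label{lem:var}
Let $\varepsilon\le1/16$.
\begin{enumerate}
\item[(a)] If $B\succeq0$ is fixed and $H=B^{1/2}WB^{1/2}$, then $\E|H-\E H|^2\le\frac{\varepsilon}{1-\varepsilon}|\E H|^2$.
\item[(b)] Let $E_1,\dots,E_d$ be any fixed basis of $L$, and let $H$ be the matrix $(\tr(WE_iWE_j))_{i,j}$ or its inverse. Then $\E|H-\E H|^2\le\frac{4\varepsilon}{1-4\varepsilon}|\E H|^2$.
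\end{enumerate}
\end{lemma}

\begin{proof}
At a given $K$, choose an orthonormal basis $\tilde A_k$ of $W^{1/2}LW^{1/2}$. Let $\partial_k$ be the derivative in the direction $K^{1/2}\tilde A_kK^{1/2}\in L$. These directions are orthonormal for $\beta^{-1}\nabla^2V$. Summing the Brascamp--Lieb inequality over the entries of $H$ gives
\[
\E|H-\E H|^2\le\beta^{-1}\E\sum_k|\partial_kH|^2 .
\]
Since $\E|H|^2=|\E H|^2+\E|H-\E H|^2$, it suffices to bound $\sum_k|\partial_kH|^2$ by $\sqrt d\,|H|^2$ in (a), and by $4\sqrt d\,|H|^2$ in (b). The matrix $\tilde\Phi=\sum_k\tilde A_k\otimes\tilde A_k$ satisfies Equation~\eqref{eq:Phi}, and $\partial_kW=-W^{1/2}\tilde A_kW^{1/2}$.

For (a), put $H'=W^{1/2}BW^{1/2}$, so that $|H'|=|H|$. Then
\[
\sum_k|\partial_kH|^2=\sum_k\tr(\tilde A_kH'\tilde A_kH')=\langle H',\tilde\Phi H'\rangle\le\sqrt d\,|H|^2 .
\]

For (b), write $W^{1/2}E_jW^{1/2}=\sum_iF_{ij}\tilde A_i$ and $\tilde T_k=(\tr(\tilde A_i\tilde A_j\tilde A_k))_{i,j}$. The two choices of $H$ are $F^{\mathsf T}F$ and its inverse. Their derivatives are $-2F^{\mathsf T}\tilde T_kF$ and $2F^{-1}\tilde T_kF^{-\mathsf T}$. Rotate the basis $\tilde A_k$ so that $FF^{\mathsf T}$ is diagonal. Let $x_i$ be the diagonal entries of $FF^{\mathsf T}$ in the first case, and of its inverse in the second. These are the eigenvalues of $H$. With $\tilde\Phi_x=\sum_ix_i\tilde A_i\otimes\tilde A_i$, in both cases
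\[
\sum_k|\partial_kH|^2=4\sum_{i,j,k}x_ix_j\big(\tr(\tilde A_i\tilde A_j\tilde A_k)\big)^2
=4\tr(\tilde\Phi_x^2\tilde\Phi)\le4\sqrt d\,|\tilde\Phi_x|^2=4\sqrt d\,|H|^2 .\qedhere
\]
\end{proof}

We apply part (a) to $\E M$. Let $Y=W-I$, let $X$ be a fixed symmetric matrix, and let $B=(X^2)^{1/2}$. Equation~\eqref{eq:mean} gives $\E\tr(WXWX)=|X|^2+\E\tr(YXYX)$. In an eigenbasis of $X$ we see that $|\tr(YXYX)|\le|B^{1/2}YB^{1/2}|^2$. Hence $\|\E M-I_d\|\le\varepsilon/(1-\varepsilon)$, and
\begin{equation}\label{eq:EM}
-\tfrac87d\varepsilon\le\log\det\E M\le\tfrac{16}{15}d\varepsilon .
\end{equation}

We apply part (b) to the gap in Equation~\eqref{eq:sandwich}. A change of basis of $L$ replaces $M$ by $C^{\mathsf T}MC$ for a fixed invertible $C$, and leaves $\log\det\E M+\log\det\E(M^{-1})$ unchanged. First choose the basis so that $\E M=I_d$, and write $\Omega=\E(M^{-1})$ in that basis. A further change with $C=\Omega^{1/4}$ makes both means equal to $\Omega^{1/2}$. By the Cauchy--Schwarz inequality and part (b),
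\[
d=\E\langle M,M^{-1}\rangle\ge\Big(1-\frac{4\varepsilon}{1-4\varepsilon}\Big)\tr\Omega .
\]
Thus $\tr\Omega\le d(1+8\varepsilon)$, and
\begin{equation}\label{eq:gap}
\log\det\E M+\log\det\E(M^{-1})=\log\det\Omega\le\tr\Omega-d\le8d\varepsilon .
\end{equation}

Equations~\eqref{eq:sandwich}--\eqref{eq:gap} give, for almost every $\beta\ge16\sqrt d$,
\[
-\frac{32}{7}\frac{d^{3/2}}{\beta^3}\le\Big(\frac{g(\beta)}{\beta}\Big)'\le\frac{8}{15}\frac{d^{3/2}}{\beta^3}.
\]
By Equation~\eqref{eq:slow}, $g(\beta)/\beta\to0$ as $\beta\to\infty$. Integrating from $\beta$ to infinity, we arrive at
\begin{equation}\label{eq:g}
-\tfrac4{15}d\varepsilon\le g_\Sigma(\beta)\le\tfrac{16}{7}d\varepsilon\qquad(\varepsilon\le1/16).
\end{equation}
For $\varepsilon>1/16$, Equation~\eqref{eq:slow} then gives $|g_\Sigma(\beta)|\le d\,(\frac17+\frac12\log(16\varepsilon))$. The function $5\log(1+\varepsilon)-\frac17-\frac12\log(16\varepsilon)$ is positive at its minimum $\varepsilon=1/9$. In both ranges, therefore, $|g_\Sigma(\beta)|\le5d\log(1+\varepsilon)$. These bounds hold for every $\Sigma$, so Lemma~\ref{lem:exact} yields Equation~\eqref{eq:main}. It also yields Equation~\eqref{eq:ratio}, because $\const_\G(\delta,I)=\alpha e^{g_I(\beta)}$ and $\frac4{15}+\frac{16}7<3$.

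For the complete graph, the Wishart integral gives
\begin{equation}\label{eq:complete}
\log\frac{\const_\G(\delta,D)}{\alpha R(D)}
=\sum_{i=1}^n\log\frac{\Gamma(\beta+\frac{i+1}2)}{\sqrt{2\pi}\,\beta^{\beta+i/2}e^{-\beta}}
\ge\sum_{i=1}^n\int_0^{(i-1)/2}\log\Big(1+\frac x\beta\Big)\dd x .
\end{equation}
The inequality uses Stirling's lower bound for $\Gamma(\beta+1)$ and $(\log\Gamma)'(y+1)\ge\log y$. For $n\ge2$, the last sum is at least an absolute multiple of $n^2\log(1+n/\beta)$. This completes the proof of Theorem~\ref{thm:main}.

The argument also gives $\Sh$ a statistical meaning: up to scale, it approximates the posterior mean of the covariance matrix.

\begin{corollary}\label{cor:mean}
Let $\beta\ge16\sqrt d$, let $K$ be $\G$-Wishart with parameters $(\delta,D)$, and let $\Sigma^*=(\delta-2)\E(K^{-1})$. Then
\[
\tr(\Sh^{-1}\Sigma^*)-\log\det(\Sh^{-1}\Sigma^*)-n\le3d^{3/2}/\beta^2 .
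\]
\end{corollary}

\begin{proof}
At the minimiser in Lemma~\ref{lem:exact}, the section through zero is maximal. By Equation~\eqref{eq:mean}, that minimiser is the present $\Sigma^*$. Equation~\eqref{eq:g} therefore gives $\log R(\Sigma^*)-\log R(\Sh)\le(\frac4{15}+\frac{16}7)d\varepsilon$. By Equation~\eqref{eq:derivs}, the function $\log R+(\beta-\sqrt d)\log\det$ is convex. Since $\log R$ is stationary at $\Sh$ among completions, the same difference is at least $\beta-\sqrt d\ge15\beta/16$ times the stated loss.
\end{proof}

For $d=o(\delta^2)$, this bound is of smaller order than the parametric rate $d/\delta$.

\section{A counter example for the saddle-point series}\label{sec:counter}

To prove Proposition~\ref{prop:counter}, let $\G$ join each of $v_1,v_2$ to each of $v_3,\dots,v_{r+3}$. Adding the edge $\{v_1,v_2\}$ gives a chordal graph $\G^*$. For $0<t<1$, let $D_t$ have unit diagonal, entry $t$ at $(1,2)$, entries $1/\sqrt2$ at $(1,3)$ and $(2,3)$, and zeros elsewhere above the diagonal. Take $D=D_{1/2}$.

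In the chordal formula \cite{DL}, a clique or separator of size $s$ enters through the determinant of its block raised to the power $-\beta-(s+1)/2$. Here there are $r+1$ triangles and $r$ copies of the separator $\{v_1,v_2\}$. Hence
\[
\ell(t):=\log\frac{\const_{\G^*}(\delta,D_t)}{\const_{\G^*}(\delta,I)}=-(\beta+2)\log(t(1-t))-\frac r2\log(1-t^2).
\]
Let $p_t$ be the density of $K_{12}$ under the $\G^*$-Wishart law with scale $D_t$. It is log-concave, with mean $-\ell'(t)$ and variance $\ell''(t)$, and
\[
\const_\G(\delta,D)=\const_{\G^*}(\delta,D_t)\,p_t(0).
\]
A log-concave density of unit variance takes a value between $1/8$ and $1$ at its mean \cite{LV}. Choose $t$ to minimise $\ell$. For $Mr\le\gamma\le2Mr$, this $t$ stays in a compact subset of $(0,1)$, so $\ell''(t)$ is of order $r$ and $p_t(0)$ is of order $r^{-1/2}$.

The same argument applies to $D=I$, with $-(\beta+2+r/2)\log(1-t^2)$ in place of $\ell$ and its minimum at $t=0$. Since $\beta+2=\gamma-r/2$, we obtain, uniformly in this range of $\gamma$,
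\[
\log\frac{\const_\G(\delta,D)}{\const_\G(\delta,I)}=rf\Big(\frac\gamma r-\frac12\Big)+O(1),
\qquad
f(b)=\min_{0<t<1}\Big\{-b\log(t(1-t))-\frac12\log(1-t^2)\Big\}.
\]

By the implicit function theorem, $f$ is real analytic for $b>0$. As $b\to0$, the choice $t=\sqrt b$ shows that $f(b)\to0$. The minimiser must then tend to zero, so $f(b)/b\to\infty$. No rational function behaves in this way, and by analyticity $f$ is not rational on any interval. On $M\le y\le2M$, the function $f(y-\frac12)$ is therefore at a positive uniform distance from the span of $y,1,y^{-1},\dots,y^{-k}$. Multiplying by $r$ proves Proposition~\ref{prop:counter}.

\section{The next-order approximation}\label{sec:next}

We turn to Theorem~\ref{thm:next}. We approximate the $\G$-Wishart law by a quadratic function of a Gaussian matrix, evaluate the resulting variational lower bound, and control its gap with a logarithmic Sobolev inequality. Implied constants, and the constants $c>0$, are absolute. Unless stated otherwise, $L,P,S,\Phi$ are taken at $\Sh$. Put
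\[
\lambda=\max\{1,\|S\|,\|\Phi(S)\|\},\qquad\eta=d\lambda/\beta^2 .
\]

\paragraph{The small parameter.}
We first show that $\lambda\le d$ and $\lambda\le81\Lambda$. For unit vectors $v,w$ we have $w^{\mathsf T}\Phi(vv^{\mathsf T})w=|P(vw^{\mathsf T})|^2\le1$. Thus $v^{\mathsf T}\Phi(S)v=\tr(S\,\Phi(vv^{\mathsf T}))\le d$. Also $\|S\|\le\tr S=d$, so $\lambda\le d$.

Now suppose that $\Lambda=\kappa^4(\Delta+1)^2$. Diagonal rescaling multiplies $R$ by a constant and conjugates $L$ by an orthogonal matrix. We may therefore assume that $D^\G$ has condition number $\kappa$.

At any $\Sigma$, with extreme eigenvalues $\sigma_-\le\sigma_+$, we have $S=\E(\Sigma^{1/2}X\Sigma^{1/2})^2$ for a centred Gaussian $X\in\Sy(\G)$ whose covariance is at most $\sigma_-^{-2}$ times the identity. A standard Gaussian $X_0\in\Sy(\G)$ has $\E X_0^2\preceq(1+\Delta/2)I$. Hence
\begin{equation}\label{eq:Sbound}
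\|S\|\le(\sigma_+/\sigma_-)^2(\Delta+1),\qquad\|\Phi(S)\|\le\|S\|^2 .
\end{equation}
Apply Equation~\eqref{eq:local} at $\Sigma=D^\G$, with $H\perp L$ and $|H|=1/2$. There $\tr H=0$ and $|S|^2\le d\Lambda$. We use $x-\log(1+x)\ge x^2/3$ for $|x|\le1/2$ in the first term, and $\log\det C\le\tr C-d$ in the second. The right side is then at least $\beta/12-|S|/2-\sqrt d/8$, which is positive for small $c_0$. By convexity, $\Sh$ corresponds to some $|H|<1/2$, so its condition number is at most $3\kappa$. Equation~\eqref{eq:Sbound} gives $\lambda\le81\Lambda$.

We may thus assume that $\eta$ is below a small absolute constant. Then $\beta$ is large, and
\begin{equation}\label{eq:sizes}
d\le\beta^2,\qquad\lambda\le\sqrt{d\lambda}\le\beta,\qquad\eta\ge\beta^{-2}.
\end{equation}
Let $B=S/\beta$, so that $|B|^2\le\eta$. By Equations~\eqref{eq:stat} and~\eqref{eq:change}, $\const_\G(\delta,D)=\alpha R(\Sh)\mathcal Z(\infty)$, where
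\[
\mathcal Z(t)=\Big(\frac\beta{2\pi}\Big)^{d/2}\int_{V\in L,\ \|V\|_4\le t}e^{\beta\psi(I+B+V)}\dd V .
\]
Our aim is to show that $\log\mathcal Z(\infty)=J(\Sh)/\beta+O(\eta)$.

\paragraph{The trial distribution.}
Let $X=\beta^{-1/2}\sum_i\xi_iA_i$, with independent standard normal $\xi_i$, so that $\E X^2=B$. Define
\[
U_2=X^2-B,\qquad U_3=XU_2-BX,\qquad Q=\tfrac13PU_2,
\]
\[
\err=|U_3|^2+|BU_2|^2+|U_2Q|^2+|XQX|^2+|Q^2|^2+|P(XQ)|^2 .
\]
Directly from the definitions,
\begin{equation}\label{eq:moments}
\E|Q|^2=\frac{2\tau}{9\beta^2},\qquad\E|T_X|^2=\frac\tau\beta,\qquad\E\langle X,\Phi X\rangle=\frac\chi\beta,\qquad\E|\Phi X|^2\le\frac d\beta .
\end{equation}
The remaining moments are estimated in Appendix~\ref{app}. We write $T_i=T_{A_i}$.

\begin{lemma}\label{lem:wick}
Let $\eta\le1$.
\begin{enumerate}
\item[(a)] We have $\|\Phi\|^2\le\lambda$, and $\sum_i(\tr(HT_i))^2\le\lambda|H|^2$ for all $H\in\mathbb R^{d\times d}$.
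\item[(b)] The expectations of $|U_2|^2$, $|\Phi U_2|^2$, $\tr(T_X^4)$ and $\beta^{-1}\sum_i(\tr(T_XT_i))^2$ are $O(\eta)$.
\item[(c)] The expectations of $\err$, $\tr(U_2Q^2)$, $\tr(XQXQ)$, $\tr(Q^3)$ and $\tr((XU_3-BU_2)Q)$ are $O(\eta/\beta)$.
\end{enumerate}
\end{lemma}

Fix $\rho=1/20$. Let $\zeta(X)$ equal $1$ for $\|X\|_4\le\rho/2$, equal $0$ for $\|X\|_4\ge\rho$, and be linear in $\|X\|_4$ in between. Let $\E'$ denote expectation under the Gaussian law reweighted by $\zeta^2$. The norm $\|\cdot\|_4$ is $1$-Lipschitz, and $\E\|X\|_4^4=|B|^2+\E|U_2|^2=O(\eta)$. By Gaussian concentration, $\zeta=1$ outside an event of probability at most $e^{-c\beta}$.

Every polynomial below is bounded by a fixed power of $\beta(1+|X|)$. In view of Equation~\eqref{eq:sizes}, the reweighting therefore changes its expectation by $O(e^{-c\beta})$. The same holds for the entropy of $X$, and for the terms involving $\nabla\zeta$ in Gaussian integration by parts. We absorb these errors into $O(\eta)$. Since $\zeta$ is even, odd functions of $X$ still have mean zero, and we denote them by ``odd''.

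On the support of $\zeta$ we have $|Q|\le(\rho^2+\sqrt\eta)/3\le\rho$. The derivative of $X\mapsto X+Q$ is the symmetric matrix $I_d+\frac23T_X$, and $\|T_X\|\le\|X\|\le\rho$. The map is therefore injective on this convex set. Let $\nu$ be the law of $V=X+Q$ under $\E'$. It is supported in $\|V\|_4\le2\rho$. Let $\mu$ have density proportional to $e^{\beta\psi(I+B+V)}$ on $\|V\|_4\le4\rho$. Then
\begin{equation}\label{eq:elbo}
\log\mathcal Z(4\rho)=\frac d2\log\frac\beta{2\pi}+h(\nu)+\beta\E'\psi(I+B+X+Q)+\KL(\nu\,\|\,\mu).
\end{equation}

\paragraph{The variational bound.}
We have $\log\det(I_d+\frac23T_X)=-\frac29|T_X|^2+\text{odd}+O(\tr(T_X^4))$, so
\begin{equation}\label{eq:part1}
\frac d2\log\frac\beta{2\pi}+h(\nu)=\frac d2-\frac{2\tau}{9\beta}+O(\eta).
\end{equation}

For $0\le u\le1$, let $W_u=(I+uX+u^2B)^{-1}$ and $Y_u=W_u-I$. Multiplying out verifies the identity
\begin{equation}\label{eq:resolvent}
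Y_u=-uX+u^2U_2+Z_u,\qquad Z_u=-W_u(u^3U_3+u^4BU_2).
\end{equation}
In particular $|Z_u|^2=O(\err)$. Gaussian integration by parts gives
\begin{align*}
\beta\frac{\mathrm d}{\mathrm du}\E'\log\det(I+uX+u^2B)
&=-u\E'\langle W_u,\Phi W_u\rangle+2u\E'\tr(SW_u)+O(\eta)\\
&=ud-u\E'\langle Y_u,\Phi Y_u\rangle+O(\eta).
\end{align*}
The terms linear in $Y_u$ have cancelled, which is the effect of Equation~\eqref{eq:stat}. By Equation~\eqref{eq:resolvent},
\[
\langle Y_u,\Phi Y_u\rangle=u^2\langle X,\Phi X\rangle+\text{odd}
+O\Big(|U_2||\Phi U_2|+(|\Phi X|+|\Phi U_2|)\sqrt\err+\sqrt\lambda\,\err\Big).
\]
The remainder has mean $O(\eta)$, by Lemma~\ref{lem:wick}, the Cauchy--Schwarz inequality and $d\le\eta\beta^2$. Integrating over $u$, and using $\beta\tr B=d$, we obtain
\begin{equation}\label{eq:part2}
\beta\E'\psi(I+B+X)=-\frac d2-\frac\chi{4\beta}+O(\eta).
\end{equation}

Now set $u=1$ and drop the subscript. Since $\|Q\|_4^4=|Q^2|^2\le\err$, Taylor's formula gives
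\[
\psi(I+B+X+Q)-\psi(I+B+X)=\tr(YQ)-\tfrac12\tr((WQ)^2)+\tfrac13\tr((WQ)^3)+O(\err).
\]
All the matrices here have bounded operator norm. We use
\[
WQ=Q-XQ+(U_2+Z)Q,\qquad|(U_2+Z)Q|=O(\sqrt\err),
\]
together with H\"older's inequality $|QHQ|\le\|H\||Q^2|$. In the first trace, $\tr(U_2Q)=3|Q|^2$ and
\[
\tr(ZQ)=-\tr((U_3+BU_2)QW)=-\tr((U_3+BU_2)(Q-QX))+O(\err).
\]
In the second, $\tr(QZQ)$ and $\tr(XQZQ)$ are $O(|Z||Q^2|)$. In the third, $\tr(XQXQ^2)=O(|XQX||Q^2|)$, and every term containing $(U_2+Z)Q$ is $O(\sqrt\err\,|Q^2|)$. Therefore
\begin{align*}
\tr(YQ)&=3|Q|^2+\tr((XU_3-BU_2)Q)+\text{odd}+O(\err),\\
\tr((WQ)^2)&=|Q|^2+\tr(XQXQ)+2\tr(U_2Q^2)+\text{odd}+O(\err),\\
\tr((WQ)^3)&=\tr(Q^3)+\text{odd}+O(\err).
\end{align*}
By Lemma~\ref{lem:wick} and Equation~\eqref{eq:moments}, adding $Q$ changes Equation~\eqref{eq:part2} by $5\tau/(9\beta)+O(\eta)$. Together with Equation~\eqref{eq:part1}, this turns Equation~\eqref{eq:elbo} into
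\begin{equation}\label{eq:elbo2}
\log\mathcal Z(4\rho)=\frac1\beta\Big(\frac\tau3-\frac\chi4\Big)+O(\eta)+\KL(\nu\,\|\,\mu).
\end{equation}

\paragraph{The gap.}
On the convex support of $\mu$, the eigenvalues of $I+B+V$ lie in $[3/4,5/4]$. The Hessian of the negative log density is thus at least $\beta/2$. The logarithmic Sobolev inequality for such measures \cite{BobLed} states that
\[
\KL(\nu\,\|\,\mu)\le\beta^{-1}\E_\nu\Big|\nabla\log\frac{\mathrm d\nu}{\mathrm d\mu}\Big|^2 .
\]
Up to a bounded factor we may take the gradient in $X$ rather than in $V$. With $\tilde W=(I+B+X+Q)^{-1}$, that gradient is
\begin{equation}\label{eq:score}
\frac{2\nabla\zeta}{\zeta}-\beta X-\beta(I_d+\tfrac23T_X)P(\tilde W-I)-\nabla\log\det(I_d+\tfrac23T_X).
\end{equation}
Here $T_X$ acts on $L$ by $T_XH=P(XH)$. The first term has mean square $O(e^{-c\beta})$. In Frobenius norm,
\[
\tilde W=W-WQW+O(\sqrt\err),\qquad WQW=Q-XQ-QX+O(\sqrt\err).
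\]
Since $PU_2=3Q$ and $|P(XQ)|^2\le\err$, it follows that $P(\tilde W-I)=-X+2Q+O(\sqrt\err)$. Also $T_XX=3Q+PB$. The second and third terms of Equation~\eqref{eq:score} therefore sum to $\frac23PS+O(\beta\sqrt\err)$.

The $i$-th coordinate of $\nabla\log\det(I_d+\frac23T_X)$ is
\[
\tfrac23\tr\big((I_d+\tfrac23T_X)^{-1}T_i\big)=\tfrac23\langle S,A_i\rangle-\tfrac49\tr(T_XT_i)+\tr(HT_i),
\]
where $H$ does not depend on $i$ and $|H|^2=O(\tr(T_X^4))$. The leading term cancels $\frac23PS$. By Lemma~\ref{lem:wick} and $\lambda\le\beta$, what remains of Equation~\eqref{eq:score} has mean square $O(\beta\eta)$. Hence $\KL(\nu\,\|\,\mu)=O(\eta)$.

\paragraph{The tails.}
The support of $\nu$ gives $\mu(\|V\|_4\le2\rho)\ge e^{-\KL(\nu\|\mu)}\ge1/2$. The logarithmic Sobolev inequality implies Gaussian concentration of Lipschitz functions, so $\mu(\|V\|_4>3\rho)=O(e^{-c\beta})$. Thus $\log\mathcal Z(4\rho)-\log\mathcal Z(3\rho)=O(e^{-c\beta})$. By Pr\'ekopa's theorem $\log\mathcal Z(t)$ is concave, and so
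\[
0\le\log\mathcal Z(\beta^5)-\log\mathcal Z(4\rho)=O(\beta^5e^{-c\beta})=O(\eta).
\]
Without any truncation, $K=I+B+V$ ranges over the cone $L\cap\Sy_{++}$, and scaling gives $\E\tr K=n+d/\beta\le2d$. As $\|V\|_4\le\tr K+\tr(I+B)$, Markov's inequality bounds the mass beyond $\beta^5$ by $4d/\beta^5=O(\eta)$. Equation~\eqref{eq:elbo2} now proves Theorem~\ref{thm:next}.

\medskip
Both parts of the bound have the right order. For $D=I$ and a disjoint union of cliques of size $\Delta+1\ge2$, Stirling's series applied to Equation~\eqref{eq:complete} has a $\beta^{-2}$ coefficient of exact order $d\Delta^2$. For a single clique this is of order $d^2$.

The condition on $\kappa$ can sometimes be read directly from the data. Suppose that $D$ has unit diagonal, and that the matrix $H_0$ of its edge entries has absolute row sums at most $1/8$. For $Z\in\Sy(\G)^\perp$ with the same bound, put $H=H_0+Z$. The non-edge part of $H^2(I+H)^{-1}$ has absolute row sums at most $1/12$, so by Brouwer's theorem it equals $Z$ for some such $Z$. Then $(I+H)^{-1}\in\Sy(\G)$, whence $D^\G=I+H$ and $\kappa\le5/3$. This criterion involves only the correlations along edges, and does not need $N\ge n$.

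\section{Conclusions}

Roverato's two determinants approximate the largest section of a Wishart density, with an error that depends only on the number of parameters and the shape. The normalising constant is such a section at one particular completion, and minimising Roverato's expression approximately locates that completion. For $\beta>\sqrt d$ this is a convex problem, and it returns the original formula on chordal graphs.

Suppose that the prior constants are known. Over any family of graphs with at most $d=o(N)$ parameters, Theorem~\ref{thm:next} then gives every posterior probability to within a factor $1+O(d^2/N^2)$, whatever the data. As with the original conjecture, the data-independent prior constants remain a separate task. For a small shape such as $\delta=3$, Theorem~\ref{thm:main} holds but does not give a small error.

We have not made the constants in Theorem~\ref{thm:next} explicit. For $\delta\ll d\ll\delta^2$, without bounds on degrees and conditioning, we control only the error per parameter. It would be valuable to find an explicit formula with vanishing total error in that range.

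\appendix
\section{Gaussian moments}\label{app}

We prove Lemma~\ref{lem:wick}. Since $\sum_iA_i^2\preceq\lambda I$, for arbitrary matrices we have
\begin{equation}\label{eq:basic}
\sum_i|HA_i|^2\le\lambda|H|^2,\qquad\Big|\sum_iH_iA_i\Big|^2\le\lambda\sum_i|H_i|^2 .
\end{equation}
The second inequality is the adjoint of the first, and both also hold with $A_i$ on the left. The completely positive map $\Phi^2$ satisfies $\|\Phi^2(H)\|\le\|\Phi^2(I)\|\|H\|\le\lambda\|H\|$, so its eigenvalues are at most $\lambda$. Hence
\[
\|\Phi\|^2\le\lambda,\qquad\tau=\tr(\Phi^3)\le d\sqrt\lambda,\qquad
\sum_{i,j,k,l}\big(\tr(A_iA_jA_kA_l)\big)^2=\tr(\Phi^4)\le d\lambda .
\]

Let $\mathcal M$ map $x\in\mathbb R^{d\times d}$ to $\sum x_{ij}A_iA_j$. Equation~\eqref{eq:basic} gives $\|\mathcal M\|^2\le\lambda$. As $\sum_i(\tr(HT_i))^2=|P\mathcal MH|^2$, this proves (a).

Write $T_{ijk}=\tr(A_iA_jA_k)$, which is symmetric in its indices, and define
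\[
Q_{ij}=\sum_kT_{ijk}A_k,\qquad F_k=\sum_{i,j}T_{ijk}A_iA_j,\qquad
\Theta_{kl}=\sum_{i,j}T_{ijk}T_{ijl},\qquad\Xi_{ij,kl}=\sum_pT_{ijp}T_{klp}.
\]
Then $F_k=\mathcal M\mathcal M^*A_k$, $\Theta=P\mathcal M\mathcal M^*P$ and $\Xi=\mathcal M^*P\mathcal M$. Since $|\mathcal M^*\mathcal M|^2=\tr(\Phi^4)$,
\begin{equation}\label{eq:four}
\sum_k|F_k|^2,\quad|\Theta|^2,\quad|\Xi|^2,\quad|S|^2\quad\text{are all at most }d\lambda .
\end{equation}

With colons denoting Wick ordering,
\[
U_2=\frac1\beta\sum_{i,j}A_iA_j\,\wick{\xi_i\xi_j},\qquad
Q=\frac1{3\beta}\sum_{i,j}Q_{ij}\,\wick{\xi_i\xi_j},\qquad
U_3=\wick{X^3}+\frac1\beta\Phi X .
\]
We use two standard facts \cite{Janson}. A product of Wick polynomials is the sum of the Wick polynomials obtained by contracting any set of pairs of indices from different factors. Also,
\[
\E\Big|\sum C_{i_1\dots i_p}\wick{\xi_{i_1}\cdots\xi_{i_p}}\Big|^2\le p!\sum|C_{i_1\dots i_p}|^2 .
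\]

Part (b) now follows from
\[
\E|U_2|^2\le\frac{2|S|^2}{\beta^2},\quad
\E|\Phi U_2|^2\le\frac{2|\Phi\mathcal M|^2}{\beta^2},\quad
\E\tr(T_X^4)\le\frac{3|\Theta|^2}{\beta^2},\quad
\E\sum_i(\tr(T_XT_i))^2=\frac{|\Theta|^2}\beta .
\]

For $\E\err$, the table lists every coefficient array that occurs, up to transposition and without its power of $\beta$. The last column bounds the sum of the squared norms over the free indices, using Equations~\eqref{eq:basic} and~\eqref{eq:four} and the identity $\sum_{i,j}Q_{ij}^2=\mathcal M\Theta$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l|l}
\text{polynomial}&\text{coefficients}&\text{sum of squared norms}\\\hline
U_3&A_iA_jA_k&\tr(S\,\Phi(S))\le d\lambda\\
&\Phi A_i&\le d\\
P(XQ)&P(A_iQ_{jk})&|\Xi|^2\le d\lambda\\
&PF_k&\le d\lambda\\\hline
BU_2&SA_iA_j&\tr(S^2\Phi(S))\le d\lambda^2\\
U_2Q&A_iA_jQ_{kl}&\tr(\Phi(S)\,\mathcal M\Theta)\le\lambda\tau\\
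&A_iF_k&\le d\lambda^2\\
&\sum_{p,q}T_{pqk}A_pA_iA_q&\le\sum_k|\sum_{p,q}T_{pqk}A_p\otimes A_q|^2=\tau\\
&\sum_kF_kA_k&\le d\lambda^2\\
XQX&A_iQ_{jk}A_l&\sum_{p,q}\Theta_{pq}\tr(SA_pSA_q)\le|\Theta||S|^2\le(d\lambda)^{3/2}\\
&\Phi Q_{ij}&|\Phi P\mathcal M|^2\le d\lambda\\
&F_kA_l,\ \ \sum_kF_kA_k&\le d\lambda^2\\
Q^2&Q_{ij}Q_{kl},\ \ \sum_{i,j}Q_{ij}^2&|\mathcal M\Theta|^2\le d\lambda^2\\
&\sum_jQ_{ij}Q_{jk}&\le\lambda|\Xi|^2\le d\lambda^2
\end{array}
\]
The sums in the upper block carry a factor $\beta^{-3}$ and are at most $d\lambda$. Those in the lower block carry a factor $\beta^{-4}$, and by Equation~\eqref{eq:sizes} they are at most $\beta d\lambda$. Hence $\E\err=O(d\lambda/\beta^3)=O(\eta/\beta)$.

By Wick's rule, each of $\E\tr(U_2Q^2)$, $\E\tr(XQXQ)$ and $\E\tr(Q^3)$ is $\beta^{-3}$ times a bounded combination of terms of three kinds. The first is the inner product of $\Xi$ with the array $\tr(A_iA_jA_kA_l)$, with its indices permuted. The second is the inner product of $\Xi$ with a permuted copy of itself. The third is $\sum_{k,l}\Theta_{kl}\langle A_k,\Phi A_l\rangle$. By the Cauchy--Schwarz inequality, each is at most $d\lambda$ in absolute value.

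Finally, $Q$ is a homogeneous Wick polynomial of degree two, so only the degree-two component of $XU_3-BU_2$ contributes to $\E\tr((XU_3-BU_2)Q)$. Contracting $X$ with the first factor of $\wick{X^3}$ gives $BU_2$, which cancels. What is left of that component is
\[
\beta^{-1}\big(\wick{\Phi(X)X}+\wick{X\Phi(X)}+\Phi U_2\big).
\]
Its mean square is $O(\eta/\beta^2)$, by Equation~\eqref{eq:basic} and part (b). Since $\E|Q|^2=O(\eta)$, the expectation is $O(\eta/\beta)$. This proves (c).

\begin{thebibliography}{99}
\bibitem{AM} Atay-Kayis, A. and Massam, H. (2005). A Monte Carlo method for computing the marginal likelihood in nondecomposable Gaussian graphical models. \emph{Biometrika} 92, 317--335.
\bibitem{BBvH} Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 419--487.
\bibitem{Berges} Berges, J. (2002). Controlled nonperturbative dynamics of quantum fields out of equilibrium. \emph{Nuclear Phys. A} 699, 847--886.
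\bibitem{BobLed} Bobkov, S. G. and Ledoux, M. (2000). From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.} 10, 1028--1052.
\bibitem{BL} Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 366--389.
\bibitem{DL} Dawid, A. P. and Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. \emph{Ann. Statist.} 21, 1272--1317.
\bibitem{DCT} Dembo, A., Cover, T. M. and Thomas, J. A. (1991). Information theoretic inequalities. \emph{IEEE Trans. Inform. Theory} 37, 1501--1518.
\bibitem{Grone} Grone, R., Johnson, C. R., S\'a, E. M. and Wolkowicz, H. (1984). Positive definite completions of partial Hermitian matrices. \emph{Linear Algebra Appl.} 58, 109--124.
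\bibitem{Janson} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem{KK} Katsevich, A. and Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.
\bibitem{Lauritzen} Lauritzen, S. L. (1996). \emph{Graphical Models}. Oxford University Press.
\bibitem{LD} Lenkoski, A. and Dobra, A. (2011). Computational aspects related to inference in Gaussian graphical models with the $G$-Wishart prior. \emph{J. Comput. Graph. Statist.} 20, 140--157.
\bibitem{LM} Liu, C. and Martin, R. (2019). An empirical $G$-Wishart prior for sparse high-dimensional Gaussian graphical models. arXiv:1912.03807.
\bibitem{LV} Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.
\bibitem{Prekopa} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
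\bibitem{Roverato} Roverato, A. (2002). Hyper inverse Wishart distribution for non-decomposable graphs and its application to Bayesian inference for Gaussian graphical models. \emph{Scand. J. Statist.} 29, 391--411.
\bibitem{ULR} Uhler, C., Lenkoski, A. and Richards, D. (2018). Exact formulas for the normalizing constants of Wishart distributions for graphical models. \emph{Ann. Statist.} 46, 90--118.
\bibitem{Vaidya} Vaidya, P. M. (1996). A new algorithm for minimizing convex functions over convex sets. \emph{Math. Program.} 73, 291--341.
\bibitem{Fourier} Wong, C., Moffa, G. and Kuipers, J. (2024). A new way to evaluate $G$-Wishart normalising constants via Fourier analysis. arXiv:2404.06803.
\bibitem{WMK} Wong, C., Moffa, G. and Kuipers, J. (2025). On a conjecture of Roverato regarding $G$-Wishart normalising constants. arXiv:2503.13046.
\end{thebibliography}

\end{document}
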